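\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,array}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}[assumption]{Theorem}
\newtheorem{corollary}[assumption]{Corollary}
\newtheorem{lemma}[assumption]{Lemma}
\newtheorem{remark}[assumption]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PSD}{\mathbb S_+}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\title{Contamination, Loewner Order, and Positivity for Unbiased Calibration from Matrix Replicates}
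\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask when IID replicates of a random matrix with mean $G$ can yield an estimate of a function of $G$ that is both exactly unbiased and almost surely positive semidefinite (PSD). The question arises in calibrating the weight $(\Sigma+G+GSG)^{-1}$ of a relaxed inverse problem. We answer it for every convex set of replicates and every closed convex range that contains no line: a sequential estimator exists if and only if the target satisfies one contamination inequality.

In dimension $m\ge2$ the answer departs from the scalar theory of Bernoulli factories. From replicates between $0$ and $I$, a spectral function $f(G)$ with $f\not\equiv0,1$ has an unbiased estimator between $0$ and $I$ exactly when $f$ is continuous and $\min(f,1-f)\ge cx(1-x)$ for some $c>0$. Thus the arbitrary exponent in the Keane--O'Brien theorem is forced to be one. A single estimator serves all dimensions, and its sample size has all moments when $f$ is smooth. From unbounded PSD replicates, a continuous $f\ge0$ has a PSD unbiased estimator exactly when it is matrix monotone of order $m$.

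In particular, no stopping rule gives a PSD unbiased estimator of $G^2$, even from bounded replicates. For $G+GSG$ and $0\preceq X\preceq R$, a budget of $n$ replicates suffices if and only if $n\ge1+\norm{R^{1/2}SR^{1/2}}$, and the inverse weight can also be calibrated without bias. Both become impossible without the norm bound. The general construction is an existence proof and carries no cost bound.
\end{abstract}
\noindent\textbf{Keywords:} calibration; unbiased estimation; Bernoulli factory; matrix monotone functions; U-statistics.

\section{Introduction}
\subsection{The calibrated object}
Relaxing the constraint in a PDE inverse problem leads to a least-squares misfit whose weight depends on a Gram matrix $G\succeq0$ \cite{vLY}. Khoramian \cite{Kh} studies the structured compression and inverse weight
\[
 K(G)=G+GSG,\qquad W(G)=(\Sigma+K(G))^{-1},\qquad \Sigma\succ0,\quad S\succeq0,
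\]
and estimates $K$ from IID symmetric replicates $X_i$ of mean $G$ by
\begin{equation}\label{eq:KU}
 \widehat K_U=\bar X+\frac1{n(n-1)}\sum_{i\ne j}X_iSX_j .
\end{equation}
This estimate is unbiased but can be indefinite. Projecting it onto the PSD cone gives a usable weight but introduces bias, and inversion adds more \cite[Section~8]{Kh}. Could a different estimator have both properties?

The example of projection bias in \cite{Kh} is scalar and relies on a negative replicate. For nonnegative scalars, $X_1X_2$ is a nonnegative unbiased estimate of the square, and the conflict disappears. For matrices, $X_1X_2+X_2X_1$ can be indefinite even when both factors are orthogonal projections. We show that this second obstruction survives every choice of estimator and stopping rule, and we determine exactly which targets avoid it.

\subsection{Classical ingredients and the matrix increment}
Keane and O'Brien \cite{KO} proved that coins of unknown bias $x$ can simulate a coin of bias $f(x)$ if and only if $f$ is constant, or is continuous with
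\begin{equation}\label{eq:KO}
 \min(f(x),1-f(x))\ge\min(x,1-x)^N\quad\text{for some }N.
\end{equation}
Simulation costs are studied in \cite{NP,KKLS}. Hoeffding \cite{Ho} considered range-preserving unbiased estimation at a fixed multinomial sample size.

\paragraph{Closest statistical antecedent.}
Jacob and Thiery \cite{JT} treat nonnegative unbiased estimation of a function of a scalar mean. For continuous $f$ on a compact interval they obtain the one-sided form of \eqref{eq:KO}, and on a half-line they show that monotonicity is necessary. They leave the multidimensional case aside. Our necessity proofs use their contamination argument.

\paragraph{Polyhedral extensions.}
Paes Leme and Schneider \cite{PS} extend \eqref{eq:KO} to several coins, with one condition for each face of the cube. Factories with values in a polytope are studied in \cite{NPS} and made efficient at interior points in \cite{PN}. These settings have finitely many faces. The PSD cone has a continuum of them, and a rare replicate can rotate the face that contains the mean. We know of no earlier existence criterion for such a range.

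We also borrow the successive subtraction of \cite{KO}, randomized telescoping \cite{Mc,RG}, and the rejection step of the Bernoulli race \cite{DHKN}. The new ingredients are a sequential search that raises a downward-biased estimator without leaving a cone, and a dimension-free Loewner-order bound for matrix U-statistics. Table~\ref{tab:compare} compares the conclusions.

\begin{table}[t]
\centering\small
\caption{Unbiased estimators that respect the range. Here $f$ is continuous and nonconstant, $S\ne0$, and $\kappa=\norm{R^{1/2}SR^{1/2}}$.}
\label{tab:compare}
\begin{tabular}{@{}llll@{}}
\toprule
Target & Replicates; range & Known for $m=1$ & Proved here for $m\ge2$\\
\midrule
$f(G)$ & $[0,I]$; $[0,I]$ & any exponent in \eqref{eq:KO} & $\min(f,1-f)\ge cx(1-x)$\\
$f(G)$ & PSD; PSD & monotonicity is necessary & iff monotone of order $m$\\
$GSG$ & $[0,R]$; PSD & two replicates & impossible\\
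$G+GSG$ & $[0,R]$; PSD & two replicates & exactly $\lceil1+\kappa\rceil$ replicates\\
$G+GSG$ & PSD; PSD & two replicates & impossible\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Results and scope}
Theorem~\ref{thm:criterion} is the general criterion. Theorem~\ref{thm:KO} is the matrix form of the Keane--O'Brien theorem, with a separate dimension-free construction. Theorem~\ref{thm:loewner} and Corollary~\ref{cor:spectral} identify estimability from unbounded replicates with Loewner monotonicity. Section~\ref{sec:structured} settles the question for $K$ and $W$.

The negative results use only laws supported on finitely many points. They therefore hold under any finite-moment assumption, including that of \cite{Kh}. The positive results require a known convex set containing the replicates.

\section{Mathematical setting and notation}
\subsection{Replicates and sequential estimators}
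We write $\PSD^m$ for the real $m\times m$ PSD matrices, $[A,B]=\{X:A\preceq X\preceq B\}$, and $\norm{\cdot}$ for the operator norm. Scalar functions act on symmetric matrices through their eigenvalues.

\begin{assumption}[Convex replicates and range]\label{ass:main}
The sets $\cX$ and $\cC$ are nonempty convex subsets of finite-dimensional Euclidean spaces. The set $\cX$ is Borel, $\cC$ is closed and contains no line, and $F:\cX\to\cC$ is Borel.
\end{assumption}

Let $X_1,X_2,\ldots$ be IID with a law $P$ on $\cX$ that has a finite mean $\mu$. An \emph{estimator} reads replicates up to an almost surely finite stopping time $\tau$ and returns a value $T$. Auxiliary randomization is allowed. Its rules do not depend on $P$ and are universally measurable; for continuous $F$ the rules we construct are Borel. Running an estimator on fresh replicates gives independent copies.

We call $F$ \emph{$\cC$-estimable on $\cX$} if there is an estimator such that, for every such $P$,
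\[
 T\in\cC\ \text{almost surely},\qquad \E\abs T<\infty,\qquad \E T=F(\mu).
\]
When $\cC$ is a PSD cone we say \emph{PSD-estimable}.

\subsection{A norm relative to the target}
Let $\cH\subset\R^D$ be the closed cone generated by $\cC\times\{1\}$, and let $s(u)$ be the last coordinate of $u$. The slice $\cH\cap\{s=1\}$ is $\cC\times\{1\}$, and $\cH$ is pointed because $\cC$ contains no line. Write $u\le v$ if $v-u\in\cH$, and put $\Theta(x)=(F(x),1)$. For $\theta\in\cH$ with $s(\theta)=1$, define
\[
 \norm u_\theta=\inf\{a\ge0:-a\theta\le u\le a\theta\}.
\]
This is a norm on the subspace $V_\theta$ where it is finite, and $\abs{s(u)}\le\norm u_\theta$. Every $u$ with $0\le u\le\theta$ lies in $V_\theta$. Within $V_\theta$, Euclidean convergence is convergence in this norm.

By John's theorem \cite{John}, the norm is within a factor $\sqrt D$ of a Euclidean one. Hence an average $\bar Z_n$ of $n$ independent copies of a random $Z\in V_\theta$ satisfies
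\begin{equation}\label{eq:average}
 \E\norm{\bar Z_n-\E Z}_\theta^2\le\frac Dn\,\E\norm Z_\theta^2 .
\end{equation}
The constant does not depend on $\theta$, however close $\theta$ is to a face of $\cH$.

\section{Exact range preservation}
\begin{theorem}[Contamination criterion]\label{thm:criterion}
Under Assumption~\ref{ass:main}, the following are equivalent.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $F$ is $\cC$-estimable on $\cX$.
\item Some $\cC$-valued estimator is unbiased for $F(\mu)$ under every law supported on at most two points of $\cX$.
\item For every $x\in\cX$ and $\eps\in(0,1)$ there is an integer $N\ge1$ such that, for all $z\in\cX$ and $t\in[0,1]$,
\begin{equation}\label{eq:criterion}
 F(tx+(1-t)z)\in wF(x)+(1-w)\cC,\qquad w=(1-\eps)t^N .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (i) implies (ii). Condition \eqref{eq:criterion} is equivalent to
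\begin{equation}\label{eq:homog}
 \Theta(tx+(1-t)z)\ge(1-\eps)t^N\Theta(x).
\end{equation}
Assume (ii). Under the point mass $\delta_x$, put $u_N=\E[(T,1)\one\{\tau>N\}]$. Then $0\le u_N\le\Theta(x)$ and $u_N\to0$, so $u_N\le\eps\Theta(x)$ for some $N$. Under $t\delta_x+(1-t)\delta_z$, the first $N$ replicates all equal $x$ with probability at least $t^N$. Since $(T,1)\in\cH$, keeping only this event and $\{\tau\le N\}$ gives
\[
 \Theta(tx+(1-t)z)\ge t^N(\Theta(x)-u_N)\ge(1-\eps)t^N\Theta(x).
\]
This proves (iii). The implication from (iii) to (i) is proved in Appendix~\ref{app:proof}.
\end{proof}

\begin{remark}[Cones and order intervals]\label{rem:forms}
For a PSD range, \eqref{eq:criterion} reads
\begin{equation}\label{eq:psd}
 F(tx+(1-t)z)\succeq(1-\eps)t^NF(x).
\end{equation}
For $\cC=[A,B]$, it says that both $F-A$ and $B-F$ satisfy \eqref{eq:psd}. The integer $N$ may depend arbitrarily on $x$, but not on $z$. Uniformity in $z$ is what distinguishes matrices from scalars below.
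\end{remark}

\section{Bounded replicates and spectral targets}
Throughout this section $q(x)=x(1-x)$, and $\cF$ is the class of continuous functions on $[0,1]$ that satisfy $cq\le f\le1-cq$ for some $c>0$.

\subsection{A dimension-free bound for matrix U-statistics}
For $n\ge l$, let $U_n[x^l]$ be the average of $X_{i_1}\cdots X_{i_l}$ over ordered tuples of distinct indices in $\{1,\ldots,n\}$, with $U_n[1]=I$. Extend $U_n$ linearly to polynomials. Reversing the tuples shows that $U_n[g]$ is symmetric, and independence gives $\E U_n[g]=g(G)$. We write $\norm g_\infty$ for the supremum norm on $[0,1]$.

\begin{lemma}[U-statistic versus plug-in]\label{lem:U}
Let $g$ be a real polynomial of degree at most $k$, where $k\ge1$, and let $n\ge64k^6$. For all $X_1,\ldots,X_n\in[0,I]$, in any dimension,
\begin{equation}\label{eq:U}
 \pm\bigl(U_n[g]-g(\bar X)\bigr)\preceq\frac{175k^8}{n}\,\norm g_\infty\,q(\bar X).
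\end{equation}
In particular, if $cq\le g\le1-cq$ and $n\ge175k^8/c$, then $U_n[g]\in[0,I]$.
\end{lemma}
\begin{proof}
Put $Y_i=X_i-\bar X$. Since $X_i^2\preceq X_i$,
\begin{equation}\label{eq:Y}
 \sum_iY_i=0,\qquad\norm{Y_i}\le1,\qquad\frac1n\sum_iY_i^2\preceq q(\bar X).
\end{equation}
Let $\delta=1/(2k^2)$, let $\Gamma$ be the boundary of the complex $\delta$-neighborhood of $[0,1]$, and put $Q=(\zeta I-\bar X)^{-1}$. The length of $\Gamma$ is less than $2\pi$, and $\norm Q\le1/\delta$ on it. Markov's inequality $\norm{g'}_\infty\le2k^2\norm g_\infty$ \cite{DL}, iterated in Taylor's formula, gives $\abs g\le e\norm g_\infty$ on $\Gamma$.

With $(n)_j=n(n-1)\cdots(n-j+1)$, we have
\begin{equation}\label{eq:contour}
 U_n[g]-g(\bar X)=\sum_{j=1}^k\frac1{2\pi\mathrm i}\oint_\Gamma\frac{g(\zeta)}{(n)_j}
 \sum_{i_1,\ldots,i_j\text{ distinct}}QY_{i_1}Q\cdots Y_{i_j}Q\,d\zeta .
\end{equation}
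To check this for $g=x^l$, substitute $X_i=\bar X+Y_i$ on the left, and expand $Q=\sum_a\bar X^a\zeta^{-a-1}$ on a large circle on the right. Both sides become the sum, over $j\ge1$ and $a_0+\cdots+a_j=l-j$, of the averages of $\bar X^{a_0}Y_{i_1}\bar X^{a_1}\cdots Y_{i_j}\bar X^{a_j}$.

The indicator that $i_1,\ldots,i_j$ are distinct equals
\[
 \det\bigl[\one\{i_a=i_b\}\bigr]_{a,b\le j}=\sum_{\sigma}\operatorname{sgn}(\sigma)\,\one\{i\circ\sigma=i\},
\]
where $\sigma$ ranges over permutations of $\{1,\ldots,j\}$. A permutation with a fixed point contributes nothing to \eqref{eq:contour}, because $\sum_iY_i=0$. In particular the term $j=1$ vanishes.

Any other permutation has $p\le j/2$ cycles and leaves $n^p$ tuples. Over these tuples, each of $i_1$ and $i_j$ is uniformly distributed. For a real vector $v$, Cauchy--Schwarz and \eqref{eq:Y} give
\begin{align*}
 \sum_{i\circ\sigma=i}\abs{v^TQY_{i_1}Q\cdots Y_{i_j}Qv}
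 &\le\delta^{-(j-1)}\sum_{i\circ\sigma=i}\abs{Y_{i_1}Q^*v}\,\abs{Y_{i_j}Qv}\\
 &\le n^{j/2}\delta^{-(j+1)}\,v^Tq(\bar X)v,
\end{align*}
where we used that $Q$ and $Q^*$ commute with $q(\bar X)$.

Now $j!\le k^j$ and $(n)_j\ge(n/2)^j$. The quadratic form of the $j$th term in \eqref{eq:contour} is therefore at most $e\norm g_\infty\delta^{-1}\rho^j\,v^Tq(\bar X)v$ in absolute value, where $\rho=4k^3/\sqrt n\le1/2$. Since $\sum_{j\ge2}\rho^j\le32k^6/n$ and $64e<175$, we obtain \eqref{eq:U}. For the last assertion, $c\le2$, so the hypothesis on $n$ holds, and the error in \eqref{eq:U} is at most $cq(\bar X)$.
\end{proof}
For $g=x^2$, formula \eqref{eq:contour} reduces to the scatter identity of \cite[Appendix~C]{Kh} with $S=I$.

\subsection{The matrix Keane--O'Brien theorem}
\begin{theorem}[Spectral functions of a bounded mean]\label{thm:KO}
Let $m\ge2$ and $\cX=[0,I]\subset\PSD^m$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
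\item Let $f:[0,1]\to[0,1]$ be Borel and not identically $0$ or $1$. Then $f(G)$ is $[0,I]$-estimable if and only if $f\in\cF$.
\item For $f\in\cF$ one can take $T=U_{n_j}[g_j]$, where $j$ is drawn before any replicate is read. The law of $j$, the polynomials $g_j$, and the sizes $n_j$ do not depend on $m$. If $f\in C^r[0,1]$ for an integer $r\ge2$, they can be chosen so that $\E\tau^\gamma<\infty$ whenever $0<\gamma<(r-1)/8$.
\item Let $f:[0,1]\to[0,\infty)$ be continuous and not identically zero. Then $f(G)$ is PSD-estimable if and only if $f\ge cq$ for some $c>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Necessity.} Suppose that $f\ge0$ is not identically zero and that $f(G)$ is PSD-estimable. Apply \eqref{eq:psd} to multiples of the identity. Every $y$ near $x$ equals $tx+(1-t)z$ with $z\in\{0,1\}$ and $t$ near $1$, so $f$ is lower semicontinuous. Taking $t=1/2$ and $z=1-x$ at a point where $f(x)>0$ shows that $f(1/2)>0$.

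Next fix orthonormal vectors $u,u'$. For $\alpha\in[0,\pi/2]$ put
\[
 z=\cos(2\alpha)u+\sin(2\alpha)u',\qquad v=-\sin(\alpha)u+\cos(\alpha)u',\qquad M=\tfrac12(uu^T+zz^T).
\]
Direct calculation gives
\begin{equation}\label{eq:rotation}
 Mv=\sin^2(\alpha)\,v,\qquad (u^Tv)^2=\sin^2\alpha .
\end{equation}
Apply \eqref{eq:psd} at $G=\frac12uu^T$ with contaminant $\frac12zz^T$ and $t=1/2$. We obtain $f(M/2)\succeq c_0f(G)\succeq c_0f(1/2)uu^T$, with $c_0>0$ independent of $\alpha$. Testing against $v$ gives
\[
 f(\tfrac12\sin^2\alpha)\ge c_0f(1/2)\sin^2\alpha .
\]
Thus $f(x)\ge c_1x$ on $[0,1/2]$ for some $c_1>0$. The same argument with replicates $I-X_i$ gives $f(x)\ge c_2(1-x)$ on $[1/2,1]$. This proves necessity in (c). In (a), apply these conclusions to both $f$ and $1-f$, which have the PSD estimators $T$ and $I-T$.

\emph{Sufficiency.} Let $f\in\cF$ with constant $c$, and let $\ell$ be the affine function that agrees with $f$ at $0$ and $1$. We claim that there is a polynomial $g\in\cF$ with $2f-g\in\cF$.

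Near each endpoint, let $g_*$ be $cq$, $1-cq$, or the endpoint value of $f$, according as that value is $0$, $1$, or neither. Let $\chi:[0,1]\to[0,1]$ be continuous, equal to $1$ near the endpoints, and supported in sufficiently small neighborhoods of them. Put $\tilde g=\chi g_*+(1-\chi)f$. In the neighborhood of an endpoint where $f=0$,
\[
 cq\le\tilde g\le f\le2f-\tilde g\le2f\le\tfrac12 .
\]
The case $f=1$ is symmetric. In the remaining case both $\tilde g$ and $2f-\tilde g$ stay away from $0$ and $1$. Hence these two functions belong to $\cF$, with some common constant $c'$.

Since $\tilde g$ is polynomial near each endpoint, $(\tilde g-\ell)/q$ extends continuously to $[0,1]$. Choose a polynomial $p$ within $c'/2$ of it and put $g=\ell+qp$. Then $\abs{g-\tilde g}\le c'q/2$, which proves the claim.

Start from $f_1=f$, let $g_j$ be given by the claim for $f_j$, and put $f_{j+1}=2f_j-g_j$. Since $0\le f_j\le1$, we have $f=\sum_{j\ge1}2^{-j}g_j$. By Lemma~\ref{lem:U} there are sizes $n_j$, independent of $m$, with $U_{n_j}[g_j]\in[0,I]$. Drawing $j$ with probability $2^{-j}$ proves (a) and the first part of (b). Applying this to $f/(2\norm f_\infty)$ proves (c).

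\emph{Sample size.} If $f\in C^r$, then $h=(f-\ell)/q\in C^{r-1}[0,1]$. Put $\beta=2^{-(r-1)}$. Jackson's theorem \cite{DL} gives polynomials $p_j$ of degree at most $2^j$ with $\norm{h-p_j}_\infty=O(\beta^j)$. For $j\ge J$ set
\[
 \pi_j=(1-\beta)\beta^{j-J},\qquad g_j=\ell+q\Bigl(p_J+\frac{p_{j+1}-p_j}{\pi_j}\Bigr).
\]
Then $\sum_j\pi_jg_j=f$, and $\abs{g_j-f}\le O(\beta^J)\,q$ uniformly in $j$. For large $J$, every $g_j$ thus lies in $\cF$ with constant $c/2$, and Lemma~\ref{lem:U} allows $n_j=O(2^{8j})$. Draw $j$ with probability $\pi_j$. The series $\sum_j\pi_jn_j^\gamma$ converges when $8\gamma<r-1$.
\end{proof}

\begin{remark}[Projections as coins]
Let $\omega$ be an independent uniform variable on $[0,1]$. The spectral projection $\one\{T>\omega\}$ has conditional mean $T$, so the output in (a) can be taken to be an orthogonal projection. For $m=1$ this is a coin. Two elementary coin constructions, conjunction ($x^2$) and majority of three ($3x^2-2x^3$), have no counterpart for $m\ge2$. By contrast, $\sqrt x$ has one.
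\end{remark}

\section{Unbounded replicates and Loewner order}
\begin{theorem}[Monotonicity and estimability]\label{thm:loewner}
A Borel map $F:\PSD^m\to\PSD^d$ is PSD-estimable on $\PSD^m$ if and only if both of the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $G\preceq H$ implies $F(G)\preceq F(H)$.
\item For each $G$, we have $F(tG)\to F(G)$ as $t\uparrow1$, and there are $c>0$ and $N$ with $F(tG)\succeq ct^NF(G)$ for all $t\in(0,1]$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $t<1$, the matrices $tG+(1-t)Z$ with $Z\succeq0$ are exactly the matrices $H\succeq tG$. By Theorem~\ref{thm:criterion}, estimability is therefore equivalent to
\begin{equation}\label{eq:cone}
 F(H)\succeq(1-\eps)t^{N}F(G)\qquad\text{whenever }0<t<1\text{ and }H\succeq tG,
\end{equation}
with $N=N(G,\eps)$. If $H\succeq G$, letting $t\uparrow1$ and then $\eps\downarrow0$ gives (a). Taking $H=tG$ and using $F(tG)\preceq F(G)$ gives (b).

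Conversely, assume (a) and (b). The matrices $F(tG)$ have range contained in that of $F(G)$ and converge to $F(G)$. Hence $F(tG)\succeq(1-\eps)F(G)$ on some interval $[t_0,1]$ with $0<t_0<1$. For $t\le t_0$ we have $ct^N\ge t^{N+N'}$ once $t_0^{N'}\le c$. Together with (a), these bounds give \eqref{eq:cone}.
\end{proof}

A function $f$ on $[0,\infty)$ is \emph{monotone of order $m$} if $f(G)\preceq f(H)$ whenever $G\preceq H$ in $\PSD^m$.

\begin{corollary}[Spectral functions of an unbounded mean]\label{cor:spectral}
Let $m\ge2$ and let $f:[0,\infty)\to[0,\infty)$ be continuous. Then $f(G)$ is PSD-estimable on $\PSD^m$ if and only if $f$ is monotone of order $m$. It is PSD-estimable in every dimension if and only if $f$ is operator monotone.
\end{corollary}
\begin{proof}
It suffices to show that monotonicity of order two gives $f(tx)\ge tf(x)$ for $0<t<1$, since condition (b) then holds. We use Hansen's argument \cite{Ha}. Let $u=(\sqrt t,\sqrt{1-t})^T$ and $\delta>0$. For large $b$ we have $xuu^T\preceq\operatorname{diag}(tx+\delta,b)$. Applying $f$ and comparing upper-left entries gives $tf(x)+(1-t)f(0)\le f(tx+\delta)$. Let $\delta\downarrow0$.
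\end{proof}

\begin{remark}[Dependence on dimension]
For $\alpha>0$ and $m\ge2$, the power $G^\alpha$ is PSD-estimable on $\PSD^m$ exactly when $\alpha\le1$ \cite{Bh}. The classes of monotone functions of order $m$ decrease strictly with $m$ \cite{HJT}. Thus, unlike in Theorem~\ref{thm:KO}, the answer changes with every dimension. An operator monotone $f$ is operator concave \cite{Bh}, so in that special case the antithetic multilevel increments of \cite{BG} are already PSD. That route is unavailable for a general monotone $F$.
\end{remark}

The inverse $(\Sigma+G)^{-1}$ is decreasing and hence is not PSD-estimable on $\PSD^m$. Determinantal averaging \cite{DM} circumvents inversion bias, for independently weighted rank-one summands, by estimating a scalar multiple of the inverse. The next statement finds all multiples that work for arbitrary PSD replicates.

\begin{corollary}[The determinant is the minimal normalization]
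Let $\Sigma\succ0$ and let $\phi:\PSD^m\to(0,\infty)$ be continuous. Then $\phi(G)(\Sigma+G)^{-1}$ is PSD-estimable on $\PSD^m$ if and only if $\phi(G)/\det(\Sigma+G)$ is nondecreasing in Loewner order.
\end{corollary}
\begin{proof}
The target is continuous and positive definite, so condition (b) holds. Condition (a) can be checked on rank-one increments. For $A\succ0$ and $A'=A+zz^T$, the inequality $(A')^{-1}\succeq cA^{-1}$ holds exactly when
\[
 c\le(1+z^TA^{-1}z)^{-1}=\det A/\det A' .
\]
Take $A=\Sigma+G$ and $c=\phi(G)/\phi(G+zz^T)$.
\end{proof}

\section{The structured compression and its inverse weight}\label{sec:structured}
\subsection{A sharp replicate count}
Fix $R\succ0$ and put $\kappa=\norm{R^{1/2}SR^{1/2}}$.

\begin{theorem}[Exact threshold for the compression]\label{thm:threshold}
Let $m\ge2$, $S\ne0$, and $\cX=[0,R]$. A PSD unbiased estimator of $K(G)$ with $\tau\le n$ exists if and only if $n\ge1+\kappa$, and then $\widehat K_U$ is one. The term $GSG$ alone is not PSD-estimable by any stopping rule.
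\end{theorem}
\begin{proof}
After a congruence we may assume that $R=I$ and $\norm S=\kappa$. Rearranging \eqref{eq:KU} gives
\begin{equation}\label{eq:split}
 \widehat K_U=\frac n{n-1}\bar XS\bar X+\frac1n\sum_i\Bigl(X_i-\frac{X_iSX_i}{n-1}\Bigr).
\end{equation}
Since $X_iSX_i\preceq\kappa X_i^2\preceq\kappa X_i$, this is PSD when $n\ge1+\kappa$.

Conversely, let $T$ be PSD and unbiased with $\tau\le n$. As $K$ is not affine, $n\ge2$. Average $T$ over its auxiliary randomness and over permutations of the sample. The result is a PSD symmetric function of $n$ replicates that is unbiased under all finitely supported laws. Such a function is unique \cite{Halmos}, so it equals $\widehat K_U$.

Let $u$ be a unit eigenvector of $S$ with eigenvalue $\kappa$, and let $v\perp u$ be a unit vector. Put $z_\pm=\cos(\alpha)u\pm\sin(\alpha)v$. On the sample $z_+z_+^T,\,z_-z_-^T,\,0,\ldots,0$,
\[
 v^T\widehat K_Uv=\frac{2\sin^2\alpha}{n}\Bigl(1-\frac{z_+^TSz_-}{n-1}\Bigr).
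\]
Since $z_+^TSz_-\to\kappa$ as $\alpha\to0$, positivity forces $n-1\ge\kappa$.

For the last assertion, use \eqref{eq:rotation} with this $u$. If $GSG$ were PSD-estimable, then \eqref{eq:psd} at $G=uu^T$ would give $MSM\succeq c_0\kappa uu^T$ for all $\alpha$, with a fixed $c_0>0$. Testing against the vector $v$ of \eqref{eq:rotation} gives $\sin^4\alpha\ge c_0\sin^2\alpha$, which fails for small $\alpha$.
\end{proof}
Thus the linear term of $G+GSG$ is what makes a PSD unbiased estimate possible. Above the threshold, the projection in \cite{Kh} never changes the estimate. Below it, every estimator with that budget must give up one of the two properties.

\subsection{Unbiased inverse weights}
\begin{corollary}[Calibration with a norm bound]\label{cor:weight}
For every $m$ and $S\succeq0$ there is a sequential estimator $\widehat K\succeq0$ such that
\[
 \E(\Sigma+\widehat K)^{-1}=(\Sigma+G+GSG)^{-1}
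\]
under every law on $[0,R]$.
\end{corollary}
\begin{proof}
Choose $w_0>0$ with $W\succeq2w_0I$ on $[0,R]$, and let $\cC=[w_0I,\Sigma^{-1}]$. By Remark~\ref{rem:forms}, we must verify \eqref{eq:psd} for $W-w_0I$ and for $\Sigma^{-1}-W$. Write $H=tG+(1-t)Z$ with $G,Z\in[0,R]$.

The map $W-w_0I$ is continuous and uniformly positive definite on a compact set. Uniform continuity gives \eqref{eq:psd} for $t$ near $1$, and a large $N$ covers the remaining $t$.

Next fix an integer $n\ge2+\kappa$. By \eqref{eq:split}, $\widehat K_U\succeq0$. Its expectation under $t\delta_G+(1-t)\delta_Z$ therefore gives $K(H)\succeq t^nK(G)$. The map $\psi(A)=\Sigma^{-1}-(\Sigma+A)^{-1}$ is monotone on $\PSD^m$. It also satisfies $\psi(aA)\succeq a\psi(A)$ for $0\le a\le1$, since a congruence reduces this to the concave function $x/(1+x)$. Hence $\psi(K(H))\succeq t^n\psi(K(G))$, as required.

Theorem~\ref{thm:criterion} now gives an unbiased $T\in\cC$. Put $\widehat K=T^{-1}-\Sigma$.
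\end{proof}
For test data independent of the calibration, the misfit $\frac12e(c)^T(\Sigma+\widehat K)^{-1}e(c)$ is then unbiased for the oracle frozen misfit of \cite{Kh} at every candidate $c$. Averaging independent weights preserves both unbiasedness and the range.

\begin{corollary}[No calibration without a norm bound]\label{cor:no}
On $\PSD^m$, the weight $W$ is never PSD-estimable, and $K$ is PSD-estimable if and only if $m=1$ or $S=0$. The negative statements hold even if unbiasedness is required only under two-point laws.
\end{corollary}
\begin{proof}
We have $W(I)\prec W(0)$, so $W$ is not monotone. If $m=1$ or $S=0$, then $\widehat K_U$ is PSD. Otherwise choose $z$ with $Sz\ne0$, and $y$ not parallel to $z$ with $y^TSz=1$. At $G=yy^T$,
\[
 K(G+\delta zz^T)-K(G)=\delta(zz^T+zy^T+yz^T)+O(\delta^2).
\]
A vector $v$ with $v^Tz=1$ and $v^Ty=-1$ gives the value $-\delta+O(\delta^2)$. Hence $K$ is not monotone. Apply Theorems~\ref{thm:loewner} and~\ref{thm:criterion}.
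\end{proof}

\section{Limitations and open questions}
\paragraph{Cost.}
Theorem~\ref{thm:criterion} proves termination and integrability. It gives no bound on the expected sample size, nor on the variance when the range is unbounded. The exponent $8$ in Theorem~\ref{thm:KO} has not been optimized. We do not know whether a dimension-free factory needs more smoothness than a scalar one for the same sample-size tail.

\paragraph{Noise and acquisition models.}
The criterion concerns all laws on a given convex set. Parametric noise, a known numerical bound on a moment, or a restriction of the mean to physical Green matrices defines a smaller model, in which more targets may be estimable.

\paragraph{Reconstruction.}
An unbiased misfit need not have an unbiased minimizer. Nothing here shows that removing calibration bias lowers the reconstruction error at a fixed acquisition budget.

\section{Conclusion}
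Unbiasedness is compatible with a convex range constraint exactly when the target obeys the contamination inequality \eqref{eq:criterion}. For matrix replicates, this inequality becomes the barrier $x(1-x)$ for bounded spectral targets and Loewner monotonicity in the unbounded case. For the structured target $G+GSG$, projection bias is unavoidable in the model of \cite{Kh}, and it vanishes at an explicit replicate count once the replicates are PSD and bounded.

\appendix
\section{Proof of the existence criterion}\label{app:proof}
Assume \eqref{eq:homog}. Write $\theta=\Theta(\mu)$, which depends on the unknown law $P$. We first construct estimators whose means lie below $\theta$ and come arbitrarily close to it. We then assemble them into $\cH$-valued increments whose means sum to $\theta$, and finally normalize the last coordinate.

\subsection{Estimators from below}
For $x,y\in\cX$, define
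\[
 \lambda(x,y)=\sup\{t\in[0,1):y\in tx+(1-t)\cX\}.
\]
By convexity, the permitted values of $t$ form an interval containing $0$, and $\lambda$ is concave in $y$. Restricting the supremum to rational $t$ shows that $\lambda$ is Borel.

\begin{lemma}[Mixture weights of sample means]\label{lem:lambda}
Let $\bar X_n,\bar X_n'$ be the means of two independent batches of size $n$. Then $\mu\in\cX$, and
\[
 \E\lambda(x,\bar X_n)\le\lambda(x,\mu)\qquad(x\in\cX).
\]
Moreover, $\lambda(\bar X_n,\mu)>0$ almost surely, and both $\lambda(\mu,\bar X_n)$ and $\lambda(\bar X_n,\bar X_n')$ tend to $1$ in probability.
\end{lemma}
\begin{proof}
Let $L$ be the smallest affine subspace with $P(L)=1$. Then $\mu$ is interior to $\cX\cap L$ relative to $L$. Otherwise some nonconstant affine function on $L$ would be nonnegative on $\cX\cap L$ and nonpositive at $\mu$. It would vanish $P$-almost surely, contradicting the minimality of $L$.

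The concave function $\lambda(x,\cdot)$ on $\cX\cap L$ therefore has a supporting affine majorant at $\mu$. Taking its expectation gives the inequality. For $x\in L$ and small $t>0$, the point $(\mu-tx)/(1-t)$ lies in $\cX$, which gives positivity. For fixed $t<1$, the point $(y-tx)/(1-t)$ lies in $\cX$ whenever $x,y\in L$ are close enough to $\mu$. The law of large numbers gives the two limits.
\end{proof}

\begin{lemma}[A countable family of lower estimators]\label{lem:lower}
There are $\cH$-valued estimators $Z_1,Z_2,\ldots$ such that, for every $P$, their means $\nu_j=\E Z_j$ satisfy
\[
 0\le\nu_j\le\theta,\qquad\E\norm{Z_j}_\theta^2\le1,
\]
and $\nu_j\to\theta$ along a subsequence that may depend on $P$.
\end{lemma}
\begin{proof}
For $N\ge1$ and $x\in\cX$, put
\[
 \cA_N(x)=\{A\in\cH:\ t^NA\le\Theta(tx+(1-t)z)\ \text{ for all }t\in(0,1],\ z\in\cX\}.
\]
This set is closed and convex and contains $0$. For $a\in\mathbb Q^D$, let $A_{N,a}(x)$ be its nearest point to $a$ in the Euclidean norm.

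We check measurability. Let $(y_i)$ be dense in the dual cone of $\cH$, and set
\[
 \varphi_i(x)=\inf_{t\in(0,1],\,z\in\cX}t^{-N}\ip{y_i}{\Theta(tx+(1-t)z)}.
\]
Then $\cA_N(x)=\{A\in\cH:\ip{y_i}A\le\varphi_i(x)\text{ for all }i\}$. Each set $\{\varphi_i<c\}$ is a projection of a Borel set and is therefore universally measurable \cite{Ke}. It is relatively open if $F$ is continuous. The point $A_{N,a}(x)$ is the limit, as $k\to\infty$, of the minimizers over $\cH$ of
\[
 \abs{A-a}^2+k\sum_{i\le k}\bigl(\ip{y_i}A-\varphi_i(x)\bigr)_+^2 .
\]
These minimizers depend continuously on the numbers $\varphi_i(x)$. Hence $A_{N,a}$ is universally measurable, and Borel if $F$ is continuous.

Given $(N,a,n)$, read $2N+1$ batches of size $n$, with means $x,x_1,\ldots,x_{2N}$. Return
\[
 Z=A\prod_{i=1}^{2N}\lambda(x,x_i),\qquad A=A_{N,a}(x).
\]
Condition on $x$ and write $\lambda_0=\lambda(x,\mu)>0$. For $0<t<\lambda_0$ we can write $\mu=tx+(1-t)z$, so $t^NA\le\theta$. Hence $\lambda_0^NA\le\theta$. The factors $\lambda(x,x_i)$ are conditionally independent and lie in $[0,1]$. By Lemma~\ref{lem:lambda}, their first and second conditional moments are at most $\lambda_0$. It follows that
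\[
 \E[Z\mid x]\le\lambda_0^{2N}A\le\theta,\qquad
 \E[\norm Z_\theta^2\mid x]\le\lambda_0^{-2N}\lambda_0^{2N}=1 .
\]

Now fix $P$ and $\eps$. Take $N$ from \eqref{eq:homog} at the point $\mu$, and take $a$ with $\abs{a-\theta}\le\eps$. If $0\le u<\lambda(\mu,x)$, then $x\in u\mu+(1-u)\cX$. Every point $tx+(1-t)z$ thus lies in $tu\mu+(1-tu)\cX$, and \eqref{eq:homog} gives $(1-\eps)u^N\theta\in\cA_N(x)$. Letting $u$ increase to $\lambda(\mu,x)$ and using the nearest-point property, we obtain
\[
 \abs{A-\theta}\le\bigl(1-(1-\eps)\lambda(\mu,x)^N\bigr)\abs\theta+2\eps .
\]
Lemma~\ref{lem:lambda} and bounded convergence give $\limsup_{n\to\infty}\abs{\E Z-\theta}\le\eps\abs\theta+2\eps$. To finish, list the estimators indexed by $(N,a,n)$ so that each appears infinitely often.
\end{proof}

\subsection{Increments that stay in the cone}
Put $\eps_k=4^{-k}$.

\begin{lemma}[Closing the gap]\label{lem:gap}
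There are $\cH$-valued estimators $\Delta_1,\Delta_2,\ldots$ with $0<s(\Delta_k)\le16\eps_k$ and $\sum_k\E\Delta_k=\theta$ for every $P$.
\end{lemma}
\begin{proof}
Write $\theta_k=\E(\Delta_1+\cdots+\Delta_k)$. We construct $\Delta_k$ inductively so that $\sup_P\E\norm{\Delta_k}_\theta^2<\infty$ and, for every $P$,
\begin{equation}\label{eq:invariant}
 \theta_k\le(1-\eps_k)\theta,\qquad s(\theta_k)\ge1-4\eps_k,\qquad\theta_k\ge\nu_k-4\eps_k\theta .
\end{equation}
Only the first two inequalities are needed for the next step, and they hold for $\theta_0=0$.

\emph{The search.} Fix $k\ge1$. In trial $j=1,2,\ldots$, use fresh replicates to compute averages $a_j$, $b_j$, $c_j$ of independent copies of $Z_j$, $Z_k$, and $\Delta_1+\cdots+\Delta_{k-1}$, respectively. By \eqref{eq:average}, the numbers of copies can be fixed, independently of $P$, so that the total error
\[
 \eta^2=\sum_{j\ge1}\bigl(\norm{a_j-\nu_j}_\theta^2+\norm{b_j-\nu_k}_\theta^2+\norm{c_j-\theta_{k-1}}_\theta^2\bigr)
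\]
satisfies $\E\eta^2\le\eps_k^2/4$. For the analysis we regard all trials as performed. Put $d_j=(1-2\eps_k)a_j-c_j$, and stop at the first $j$ for which
\begin{equation}\label{eq:test}
 d_j\in\cH,\qquad0<s(d_j)\le16\eps_k,\qquad a_j\ge(1-\eps_k)b_j,\qquad s(a_j)\ge1-\eps_k .
\end{equation}
Call this index $J$ and return $\Delta_k=d_J$. The tests \eqref{eq:test} involve only observed quantities.

\emph{Termination.} Since $\eta<\infty$ almost surely, the errors tend to zero in $\norm{\cdot}_\theta$ as $j\to\infty$. Along a subsequence with $\nu_j\to\theta$, we therefore have, in that norm,
\[
 a_j\to\theta,\qquad b_j\to\nu_k,\qquad d_j\to d:=(1-2\eps_k)\theta-\theta_{k-1}.
\]
The induction hypothesis and $\eps_{k-1}=4\eps_k$ give $d\ge2\eps_k\theta$ and $s(d)\le14\eps_k$. Also $\theta-(1-\eps_k)\nu_k\ge\eps_k\theta$ and $s(\theta)=1$. Each test in \eqref{eq:test} thus holds with a margin in the limit, and $J<\infty$ almost surely.

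\emph{The induction step.} The variable $\eta$ bounds the errors of all trials, including the selected one. In
\[
 \Delta_k+\theta_{k-1}=(1-2\eps_k)a_J+(\theta_{k-1}-c_J)
\]
we have $\norm{\theta_{k-1}-c_J}_\theta\le\eta$, $a_J\le(1+\eta)\theta$, and $a_J\ge(1-\eps_k)(\nu_k-\eta\theta)$. Using $0\le\nu_k\le\theta$ and the last test in \eqref{eq:test}, we get
\begin{gather*}
 \nu_k-(3\eps_k+2\eta)\theta\le\Delta_k+\theta_{k-1}\le(1-2\eps_k+2\eta)\theta,\\
 s(\Delta_k+\theta_{k-1})\ge1-3\eps_k-\eta .
\end{gather*}
In particular $0\le\Delta_k\le(1+2\eta)\theta$, which gives the uniform second-moment bound. Taking expectations and using $\E\eta\le\eps_k/2$ proves \eqref{eq:invariant}.

\emph{Convergence.} We have $0\le\theta-\theta_k\le\theta-\nu_k+4\eps_k\theta$. Hence $\norm{\theta-\theta_k}_\theta\to0$ along a subsequence. This norm is nonincreasing in $k$ because $\Delta_k\in\cH$, so $\theta_k\to\theta$.
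\end{proof}

\subsection{Normalization}
In one round, choose $k\ge1$ with probability $3\eps_k$, draw $\Delta_k$, and accept it with probability $s(\Delta_k)/(16\eps_k)$. A round succeeds with probability
\[
 \frac3{16}\sum_k\E s(\Delta_k)=\frac3{16}.
\]
Repeat independent rounds until one succeeds, and define $T$ by $(T,1)=\Delta_k/s(\Delta_k)$. This point lies in $\cH\cap\{s=1\}$, so $T\in\cC$.

On a closed pointed cone, the Euclidean norm is bounded by a linear functional. Thus $\sum_k\E\abs{\Delta_k}<\infty$, the output is integrable, and
\[
 \E(T,1)=\frac{16}3\sum_k3\eps_k\,\E\Bigl[\frac{s(\Delta_k)}{16\eps_k}\cdot\frac{\Delta_k}{s(\Delta_k)}\Bigr]=\sum_k\E\Delta_k=\theta .
\]
Hence $\E T=F(\mu)$, which completes the proof of Theorem~\ref{thm:criterion}.\qed

\end{document}
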